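\documentclass[aps,prb,amssymb,amsfonts,floatfix]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\sO}{{\mathcal O}^*}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\ph}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\title{Beating Grover Search for Exact Optimization at Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for every fixed $D$ there is a constant $c_D>0$ such that a quantum algorithm finds an exact ground state of any classical Hamiltonian with $D$-body interactions on $N$ Ising spins in time $2^{(1/2-c_D)N}$, up to a factor polynomial in the input length. This covers all instances of weighted MAX-E$D$-LIN2 and weighted MAX-$D$-SAT. Hastings' short path algorithm and its successors gain an exponential factor over Grover search under a promise on the number of low energy states. We need no such promise. We also allow degenerate ground states, terms of different degrees, exponentially large weights, and polynomial side constraints. Unlike the short path algorithm, ours uses quantum random access memory, and we give a tradeoff between the size of this memory and the speedup. The main tool is a decomposition of a polynomial phase into few terms, in each of which one block of spins is decoupled from the spins being summed over.
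\end{abstract}
\maketitle

\section{Introduction}
Grover's algorithm\cite{grover} finds the ground state of a classical Hamiltonian $H_Z$ on $N$ spins in time $\sO(2^{N/2})$, where $\sO(\cdot)$ suppresses polynomial factors. This cannot be improved when the energy is given by a black box\cite{bbbv}. A Hamiltonian with few-body interactions has a short description, however, and it is natural to ask whether this alone suffices to lower the exponent $1/2$.

Hastings' short path algorithm\cite{hastings} gave a conditional answer. It applies when all terms of $H_Z$ have the same degree $D$, the weights are polynomially bounded integers, and the ground state is unique up to a global spin flip. The main theorems of Ref.~\onlinecite{hastings} are dichotomies: either the algorithm beats Grover search, or $H_Z$ has many states of low energy. The factor gained is $2^{\Omega(N/\log N)}$ in the first of those theorems and can be $2^{\Omega(N)}$ in the second, under a stronger promise. That paper also observed that no worst-case exponent below $1/2$ was known, even for $D=2$. Hastings later removed the uniqueness assumption and, for $D=2$ and certain values of the ground state energy, obtained a subexponential gain without the promise\cite{hastings2}.

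Dalzell, Pancotti, Campbell and Brand\~ao\cite{dpcb} put the promise in a simple form: at most $2^{(1-\gamma)N}$ states have energy at most $(1-\epsilon)E_0$, where $E_0<0$ is the ground state energy. Under it they obtained time $\sO(2^{(1-c)N/2})$ with $c=\Omega(\gamma\epsilon/D)$. Le Gall and Tamaki\cite{lgt} found a classical mechanism behind this gain, and improved $c$ to $\min\{\gamma,h_2(\epsilon/2D)\}-o(1)$, where $h_2$ is the binary entropy. Both papers also treat constraint satisfaction problems without an explicit promise, but then $c$ tends to zero with the ratio of $|E_0|$ to the total weight. The tilted walks of Ozgul and Chakrabarti\cite{oc} give further gains under structural assumptions of a similar kind.

For classical algorithms, worst-case exponents below $1$ are known. The case $D=2$ is due to Williams\cite{williams}, and Alman, Li, Pant, Pratt and Williams\cite{alppw} recently solved MAX-$D$-SAT in time $\sO(2^{(1-\delta_D)N})$, with $\delta_D>0$, for every $D$. These algorithms evaluate large arithmetic circuits, to which Grover search does not directly apply, and they are slower than $2^{N/2}$. The recent subexponential algorithms for satisfiability extend to Hamiltonians with $\mO(N)$ terms (see Ref.~\onlinecite{gaspers} and references therein), but, as explained in Ref.~\onlinecite{alppw}, they give nothing for dense instances.

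In this paper we obtain a quantum exponent below $1/2$ for every degree and every instance.

\subsection{Problem Definition}
Fix an integer $D\geq 2$. The input is
\be
H_Z=\sum_{S\subseteq\{1,\ldots,N\},\ |S|\leq D} J_S \prod_{i\in S} Z_i ,
\ee
where $Z_i$ is the Pauli $Z$ operator on spin $i$ and the $J_S$ are arbitrary integers written in binary. The task is to find the smallest eigenvalue $E_0$ and a computational basis state attaining it. We label basis states by $u\in\{0,1\}^N$. Substituting $Z_i=1-2u_i$ makes the energy an integer polynomial in $u$ of degree at most $D$. All polynomials in Boolean variables are taken to be multilinear.

The input may also contain a list of {\it constraints}. A constraint is a polynomial $\phi(u)$ of degree at most $D$ with rational coefficients, and $u$ is {\it feasible} if $\phi(u)$ is an integer for every constraint $\phi$. For an integer polynomial $f$, the constraint $f/q$ expresses the congruence $f(u)\equiv 0 \pmod q$. It expresses the equation $f(u)=0$ if $q$ exceeds the sum of the absolute values of the coefficients of $f$.

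Our algorithm uses classical randomized preprocessing, one- and two-qubit gates, and the random access gate
\be
\label{qram}
|i\rangle|b\rangle|z\rangle\mapsto |i\rangle|b\oplus z_i\rangle|z\rangle ,
\ee
where $z$ is an array of qubits. This gate is charged a cost polynomial in the length of the address $i$. This is the quantum random access model used, for example, for the time complexity of element distinctness\cite{ambainis}. The short path algorithm does not need such a gate.

From now on $\sO(\cdot)$ hides a polynomial in $N$ and the input length, and this polynomial may depend on $D$. Logarithms are binary, and $\ph(t)=\exp(2\pi\ii t)$.

\subsection{Main Results}
We state two theorems. The first gives the running time. The second, which implies the first, allows constraints and shows how the speedup depends on the memory.

\begin{theorem}
\label{main}
For every $D\geq 2$ there are a constant $c_D>0$ and a quantum algorithm which, given any $H_Z$ of degree at most $D$, finds $E_0$ and a ground state with probability at least $1-2^{-N}$ in time
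$$\sO\Bigl(2^{(1/2-c_D)N}\Bigr).$$
One may take $c_D\geq 2^{-D^{\mO(D^4)}}$.
\end{theorem}

\begin{theorem}
\label{tradeoff}
For every $D\geq 2$ there are an integer $\Lambda\leq 2^{D^{\mO(D^4)}}$ and a quantum algorithm with the following property. It is given $H_Z$ and a list of constraints, all of degree at most $D$, and an integer $0\leq m\leq N/\Lambda$. With probability at least $1-2^{-N}$ it returns a feasible state of least energy, or correctly reports that no state is feasible. It takes time
$$\sO\Bigl(2^{N/2-m/4}\Bigr)$$
and uses $\sO(2^{\Lambda m})$ qubits.
\end{theorem}

Theorem 1 of Ref.~\onlinecite{hastings} gives expected time $\sO(2^{N/2}\exp[-aN/\log N])$, for a constant $a$ set by the parameters of the algorithm, unless there are many low energy states. We obtain this time for all instances, using subexponential memory.

\begin{corollary}
Fix $D$ and $a>0$. Given $H_Z$ and $E_0$, a ground state can be found with zero error in expected time $\sO(2^{N/2}\exp[-aN/\log N])$, using $\sO(2^{\mO(N/\log N)})$ qubits.
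\begin{proof}
Take $m=\lceil 6aN/\log N\rceil$ in Theorem \ref{tradeoff}, which is allowed for large $N$. Repeat until the state returned has energy $E_0$.
\end{proof}
\end{corollary}

\begin{corollary}
For fixed $D$, the following problems on $N$ Boolean variables have bounded-error quantum algorithms with worst-case time $\sO(2^{(1/2-c_D)N})$: weighted MAX-$D$-SAT, weighted maximum constraint satisfaction of arity $D$, and solving systems of degree $D$ polynomial equations over $\mathbb{F}_2$ or over $\mathbb{Z}$.
\begin{proof}
An integer function of $D$ bits, multiplied by $2^D$, is an integer combination of products of at most $D$ spins. This reduces the first two problems to Theorem \ref{main}. The equations in the last problem are constraints, so Theorem \ref{tradeoff} applies with $m=\lfloor N/\Lambda\rfloor$ and $c_D=1/(4\Lambda)$.
\end{proof}
\end{corollary}

The constant $c_D$ is very small. On instances that satisfy the promise with moderate $\gamma$ and $\epsilon$, the algorithms of Refs.~\onlinecite{dpcb,lgt} have a better exponent than ours. The improvement here is that the exponent is bounded away from $1/2$ over all instances.

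\subsection{Outline}
We set aside $m$ spins and search over the other $N-m$. For each assignment $x$ of the latter, we must decide whether it extends to a solution. Grover search would do this in time $\sO(2^{m/2})$. We do it in time $\sO(2^{m/4})$ with the help of tables. Eliminating a few variables in this way is the usual first step of the polynomial method in algorithm design\cite{lptwy}. The difficulty in the quantum setting is that one cannot afford to tabulate anything for all $x$.

There are three ingredients. The first, in Section \ref{search}, is a nested search. It shows that it is enough to split $x$ into a {\it constant} number of blocks so that every table entry is independent of one block. For two blocks this is essentially the search used by Buhrman et al.\ for element distinctness\cite{bdhhmsw}. The case of more blocks is related to simplex finding in hypergraphs\cite{ybd}.

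The second, in Section \ref{approx}, approximates a product of $\nu$ phases, with high probability, by a trigonometric polynomial whose frequencies can be described with far fewer than $\nu$ bits. Using concentration to lower a degree is the idea behind the probabilistic polynomials of Alman and Williams\cite{aw}. We combine it with truncation to a hyperbolic cross\cite{dtu}, which makes the bound independent of the size of the weights.

The third, in Section \ref{separate}, uses this approximation to decouple a block from the eliminated spins. Its pigeonhole step follows the simultaneous message protocol of Babai, G\'al, Kimmel and Lokam for the addressing function\cite{bgkl}. In our setting one such step only lowers the degree of certain terms, so we iterate, in an order similar to that of Bergelson's PET induction\cite{pet}. The result, Theorem \ref{decomp}, is the main technical contribution.

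Section \ref{test} converts the decomposition into a test for feasibility, and Section \ref{proofs} proves Theorems \ref{main} and \ref{tradeoff}. Section \ref{discuss} lists some open questions.

\section{The Nested Search Algorithm}
\label{search}
Let $k$ be a constant and let $x=(x_1,\ldots,x_k)$, where the {\it block} $x_j$ has $N_j$ bits. Put $N_{<j}=N_1+\cdots+N_{j-1}$ and $N_{\leq j}=N_{<j}+N_j$, and suppose $N_{\leq k}\leq N$. We write $x_{<j}$ and $x_{>j}$ for the blocks before and after $x_j$.

For $\kappa\geq\lambda\geq 0$, call a Boolean function $\chi$ {\it $(\kappa,\lambda)$-separated} if it is given in the form
\be
\chi(x)=V\bigl(x,M_1(x),\ldots,M_k(x)\bigr),
\ee
where
\begin{itemize}
\item each $M_j(x)$ is a string of $\sO(2^\lambda)$ bits which does not depend on $x_j$ and can be computed in time $\sO(2^\kappa)$;
\item $V$ can be computed in time $\sO(2^\lambda)$.
\end{itemize}
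We call the $M_j$ {\it messages}. Time here means the size of a Boolean circuit that we can construct. All our classical routines are loops over explicit lists with polynomial-time bodies, so they yield such circuits. The circuits can be made reversible with a constant factor more gates and with workspace proportional to their size.

A message is expensive, but it can be reused for all values of the block it omits. Algorithm \ref{alg} does so for all $k$ messages at once.

\begin{algorithm}
\caption{$\mathrm{Search}(j)$}
The input consists of $x_{>j}$ and tables $\cT_i$ for all $i>j$. The table $\cT_i$ lists $M_i$ for every value of $x_{<i}$, with $x_{>i}$ fixed at its current value.
\begin{itemize}
\item[{\bf 1.}] If $j=0$, read $M_1(x),\ldots,M_k(x)$ from the tables and evaluate $V$.
\item[{\bf 2.}] If $j>0$, compute the table $\cT_j$. Then run Grover search over $x_j$, with $\mathrm{Search}(j-1)$ as the oracle, to decide whether some $x_j$ is accepted.
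\item[{\bf 3.}] Add the answer to the output qubit and undo the rest of the computation.
\end{itemize}
\label{alg}
\end{algorithm}

\begin{lemma}
\label{nested}
Let $\chi$ be $(\kappa,\lambda)$-separated, and suppose that
\be
\label{sizes}
N_j\geq N_{<j}+2\kappa \qquad (1\leq j\leq k).
\ee
Then, for large $N$, $\mathrm{Search}(k)$ decides whether $\chi(x)=1$ for some $x$, with error probability at most $2^{-N}$. It takes time $\sO(2^{N_{\leq k}/2+\lambda})$ and uses $\sO(2^{N_{<k}+\kappa})$ qubits.
\begin{proof}
Let $\chi_j(x_{>j})$ be the OR of $\chi$ over $x_1,\ldots,x_j$. Call an input to $\mathrm{Search}(j)$ valid if its tables are correct and the workspace is zero. The ideal action on a valid input adds $\chi_j(x_{>j})$ to the output qubit and changes nothing else. Let $\varepsilon_j$ be the distance from this action, in operator norm on the span of the valid inputs. The input registers serve only as controls, so it suffices to consider each of their values separately. Clearly $\varepsilon_0=0$.

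Since $M_j$ does not depend on $x_j$, the table $\cT_j$ is determined by $x_{>j}$. Once it has been computed, the input to $\mathrm{Search}(j-1)$ is valid for every value of $x_j$.

We use the following standard form of Grover search\cite{bbht,bcw}. The OR of a Boolean function of $N_j$ bits can be added to an output qubit, with the workspace restored, up to error $\varepsilon$ in norm. This takes $Q_j=\mO(2^{N_j/2}\log(1/\varepsilon))$ oracle calls, with ${\rm poly}(N_j,\log(1/\varepsilon))$ further gates per call and ${\rm poly}(N_j,\log(1/\varepsilon))$ further qubits in all. Replacing ideal calls by actual ones, starting from the last, gives $\varepsilon_j\leq\varepsilon+Q_j\varepsilon_{j-1}$. For $\varepsilon=2^{-2N}$ we get
$$\varepsilon_k\leq k\varepsilon\prod_jQ_j=\mO(N^k2^{-3N/2})\leq 2^{-N}.$$

Let $t_j$ be the time of $\mathrm{Search}(j)$. Using the gate (\ref{qram}), $t_0=\sO(2^\lambda)$. For $j>0$,
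\be
\label{recur}
t_j=\sO\bigl(2^{N_{<j}+\kappa}+2^{N_j/2}\,t_{j-1}\bigr).
\ee
Equation (\ref{sizes}) says that $N_{<j}+\kappa\leq N_{\leq j}/2$. As $k$ is constant, induction gives $t_j=\sO(2^{N_{\leq j}/2+\lambda})$. All calls at one level share their workspace, and level $j$ needs $\sO(2^{N_{<j}+\kappa})$ qubits.
\end{proof}
\end{lemma}

Remark: Eq.~(\ref{sizes}) forces $\kappa=\mO(N/2^k)$. An exponential speedup by this method therefore requires $k$ to be independent of $N$, and the next two sections are designed to achieve this.

\section{Approximating a Product of Phases}
\label{approx}
In this section $\eta\leq 1$ is a constant whose reciprocal is a positive integer. For a frequency $\xi\in\mathbb{Z}^\nu$ define the {\it height}
\be
h(\xi)=\prod_{i=1}^\nu(1+|\xi_i|),
\ee
and let
\be
\Gamma_\nu=\{\xi\in\mathbb{Z}^\nu:\ h(\xi)\leq 2^{\eta\nu}\}.
\ee
The function $\ph(\theta_1+\cdots+\theta_\nu)$ has frequency $(1,\ldots,1)$, of height $2^\nu$. We will approximate it using only frequencies in $\Gamma_\nu$. For $\eta<1$ this is impossible in mean square, by orthogonality, but it is possible outside a set of exponentially small measure.

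\subsection{Counting Frequencies}
\begin{lemma}
\label{count}
We have $|\Gamma_\nu|\leq 2^{5\sqrt\eta\,\nu}$, and $\Gamma_\nu$ can be listed in time $|\Gamma_\nu|\,{\rm poly}(\nu)$.
\begin{proof}
Let $a=2/\sqrt\eta\geq 2$. Then $\sum_{v\geq 2}v^{-a}\leq 2^{-a}+\int_2^\infty v^{-a}dv\leq 3\cdot2^{-a}$. Hence
$$|\Gamma_\nu|\leq 2^{a\eta\nu}\sum_{\xi\in\mathbb{Z}^\nu}h(\xi)^{-a}\leq 2^{a\eta\nu}(1+6\cdot 2^{-a})^\nu\leq 2^{(a\eta+9\cdot 2^{-a})\nu}.$$
Now $a\eta=2\sqrt\eta$ and $2^{-a}\leq 1/(2a)=\sqrt\eta/4$, which gives the bound. To list the set, choose the coordinates one at a time. Every prefix within the height bound extends by zeros to an element of $\Gamma_\nu$, so no branch is wasted.
\end{proof}
\end{lemma}

\subsection{The Approximation}
\begin{lemma}
\label{phase}
There is an absolute constant $0<\eta_0\leq 1/100$ with the following property. Let $\eta\leq\eta_0$, let $\delta=\eta^4$, and let $\nu$ be sufficiently large in terms of $\eta$. A randomized algorithm running in time $2^\nu{\rm poly}(\nu)$ produces complex numbers $(c_\xi)_{\xi\in\Gamma_\nu}$, of $\mO(\nu)$ bits each, such that
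\begin{itemize}
\item[1.] $\sum_\xi|c_\xi|\leq 2^\nu$ always;
\item[2.] for every fixed $\theta\in\mathbb{R}^\nu$, with probability at least $1-2^{-\delta\nu}$,
\be
\Bigl|\ph(\theta_1+\cdots+\theta_\nu)-\sum_{\xi\in\Gamma_\nu}c_\xi\,\ph(\xi\cdot\theta)\Bigr|\leq 2^{-\delta\nu}.
\ee
\end{itemize}
\begin{proof}
Put $\tau=\eta^{3/2}$ and $t=\lceil\tau\nu\rceil$, so that $t\leq 2\tau\nu\leq\nu$ for large $\nu$. Choose $\eta_0\leq 1/100$ so small that every $\eta\leq\eta_0$ obeys
\be
\label{small}
2\tau\log(35/\tau)\leq\eta/8,\qquad \delta<\min\{\tau,\ \eta/12,\ \tau^2/800\}.
\ee
By Lemma \ref{count}, $|\Gamma_\nu|\leq 2^{\nu/2}$.

{\it Taylor expansion.} Let $\sigma(\omega)\in[-1/2,1/2)$ be the representative of a real number $\omega$ modulo $1$. For $\omega\in(\mathbb{R}/\mathbb{Z})^\nu$ define
\be
S(\omega)=\sum_{i=1}^\nu\sigma(\omega_i),\qquad p(\omega)=\sum_{a=0}^t\frac{(2\pi\ii S(\omega))^a}{a!}.
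\ee
Note that $\ph(S(\omega))=\ph(\sum_i\omega_i)$. Let $\omega$ be uniformly distributed. By Hoeffding's inequality, $|S(\omega)|\leq t/40$ except with probability at most $2\exp(-\tau^2\nu/800)$. When this bound holds,
\be
\label{taylor}
|\ph(S(\omega))-p(\omega)|\leq\frac{|2\pi S(\omega)|^{t+1}}{(t+1)!}\leq\Bigl(\frac{2\pi e}{40}\Bigr)^{t+1}\leq 2^{-\tau\nu}.
\ee

{\it Fourier truncation.} For a function $F$ on a torus, with Fourier coefficients $\hat F(\xi)$, define a norm by
\be
\|F\|_*^2=\sum_\xi h(\xi)^{1/2}|\hat F(\xi)|^2 .
\ee
This norm is multiplicative on products of functions of different coordinates, and $\|1\|_*=1$. For $a\geq1$ the function $\sigma^a$ is bounded by $1/2$ and has total variation at most $2$ on the circle. Its Fourier coefficient at $v\neq0$ is therefore at most $1/(\pi|v|)$ in absolute value, and
$$\|\sigma^a\|_*^2\leq\frac14+\frac{2}{\pi^2}\sum_{v\geq1}\frac{\sqrt{1+v}}{v^2}<4.$$
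The function $S^a$ is a sum of $\nu^a$ products, each consisting of powers of $\sigma$ in at most $a$ distinct coordinates. Thus $\|S^a\|_*\leq(2\nu)^a$. Using $\sum_{a\leq t}z^a/a!\leq(ez/t)^t$ for $z\geq t$, and then Eq.~(\ref{small}), we find
\be
\label{pnorm}
\|p\|_*\leq\sum_{a=0}^t\frac{(4\pi\nu)^a}{a!}\leq\Bigl(\frac{4\pi e\nu}{t}\Bigr)^t\leq(35/\tau)^{2\tau\nu}\leq 2^{\eta\nu/8}.
\ee
Let $p_\Gamma(\omega)=\sum_{\xi\in\Gamma_\nu}\hat p(\xi)\ph(\xi\cdot\omega)$. Every omitted frequency has $h(\xi)^{1/2}>2^{\eta\nu/2}$, so Parseval's identity gives
$$\expec|p-p_\Gamma|^2\leq 2^{-\eta\nu/2}\|p\|_*^2\leq 2^{-\eta\nu/4}.$$
By Markov's inequality,
\be
\label{trunc}
|p(\omega)-p_\Gamma(\omega)|\leq 2^{-\eta\nu/12}
\ee
except with probability at most $2^{-\eta\nu/12}$. Also, by Cauchy--Schwarz and Eq.~(\ref{pnorm}),
\be
\label{l1}
\sum_{\xi\in\Gamma_\nu}|\hat p(\xi)|\leq|\Gamma_\nu|^{1/2}\|p\|_*\leq 2^{\nu/2}.
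\ee

{\it Random shift.} Draw $\rho$ uniformly from $[0,1)^\nu$ and set $c^0_\xi=\hat p(\xi)\,\ph(\xi\cdot\rho-\sum_i\rho_i)$. For fixed $\theta$ the point $\omega=\theta+\rho$ is uniform on the torus, and
$$\ph\Bigl(\sum_i\theta_i\Bigr)-\sum_{\xi\in\Gamma_\nu}c^0_\xi\,\ph(\xi\cdot\theta)=\ph\Bigl(-\sum_i\rho_i\Bigr)\Bigl(\ph(S(\omega))-p_\Gamma(\omega)\Bigr).$$
The algorithm outputs numbers $c_\xi$ with $|c_\xi-c^0_\xi|\leq 2^{-2\nu}$. Item 1 then follows from Eq.~(\ref{l1}). By Eqs.~(\ref{taylor}) and (\ref{trunc}), the error in item 2 is at most $2^{-\tau\nu}+2^{-\eta\nu/12}+2^{-\nu}$, except with probability at most $2\exp(-\tau^2\nu/800)+2^{-\eta\nu/12}$. By Eq.~(\ref{small}), both quantities are below $2^{-\delta\nu}$ for large $\nu$.

{\it Running time.} Since $|\xi_i|$ and $|\hat p(\xi)|$ are at most $2^\nu$, only the first $\mO(\nu)$ bits of each $\rho_i$ need to be drawn. By the multinomial theorem, $\hat p(\xi)$ is the sum of the coefficients of $z^0,\ldots,z^t$ in
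$$\prod_{i=1}^\nu\ \sum_{a=0}^t\frac{(2\pi\ii z)^a}{a!}\int_{-1/2}^{1/2}\omega^a\,\ph(-\xi_i\omega)\,d\omega .$$
Integration by parts gives each integral in closed form. Hence each $c_\xi$ can be computed in time ${\rm poly}(\nu)$.
\end{proof}
\end{lemma}

\section{Decoupling a Block}
\label{separate}
We now consider a polynomial $P(x,y)$ of degree at most $d$ with rational coefficients, where $d\geq2$ is a constant. Here $x=(x_1,\ldots,x_k)$ consists of blocks of Boolean variables, and $y\in\{0,1\}^n$ consists of the {\it inner} variables, which will later be summed over. In this section, polynomial factors refer to the number of variables and the bit length of $P$.

Let $I$ be a set of blocks. The {\it type} of a monomial relative to $I$ is the pair $(a,b)$, where $a$ counts its variables that lie in blocks of $I$ and $b$ counts its inner variables. Variables in other blocks are not counted. A type or monomial is {\it mixed} if $a\geq1$ and $b\geq1$. We order types lexicographically, comparing $a$ first. Since $a+b\leq d$, the number of mixed types is
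\be
R=d(d-1)/2 .
\ee
Our aim is to remove all mixed monomials, at the price of shrinking $I$.

\subsection{One Round}
Let $\eta$ and $\delta$ be as in Lemma \ref{phase}, and let $n$ be large.

\begin{lemma}
\label{round}
Let $I$ be partitioned into a constant number of parts $I_1,\ldots,I_g$. Let $(a,b)$ be a mixed type, and suppose that every mixed monomial of $P$ has type at most $(a,b)$ relative to $I$. Draw $(c_\xi)$ from Lemma \ref{phase} with $\nu=gn$. For each pair $w=(j,\zeta)$ with $1\leq j\leq g$ and $\zeta\in\Gamma_n$, there are a polynomial $P_w$ and a function $\beta_w(x,y)$ such that:
\begin{itemize}
\item[1.] $P_w$ has degree at most $d$ and does not depend on $(c_\xi)$. Relative to $I_j$, each of its mixed monomials has type strictly less than $(a,b)$.
\item[2.] $\beta_w$ does not depend on the blocks in $I_j$, and $\sum_w|\beta_w(x,y)|\leq 2^{gn}$.
\item[3.] For every fixed $(x,y)$, with probability at least $1-2^{-\delta gn}$,
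\be
\Bigl|\ph(P(x,y))-\sum_w\beta_w(x,y)\,\ph(P_w(x,y))\Bigr|\leq 2^{-\delta gn}.
\ee
\item[4.] The rational coefficients of $P_w$ can be computed in polynomial time. Given $(c_\xi)$, the value $\beta_w(x,y)$ can be computed to polynomially many bits in time $\sO(2^{gn})$.
\end{itemize}
\begin{proof}
For $1\leq j\leq g$ and $1\leq i\leq n$, let $\theta^j_i(x,y)$ be the sum of those terms of $P$ that satisfy three conditions: the term has type $(a,b)$ relative to $I$; all $a$ of its variables from $I$ lie in $I_j$; and its inner variable of smallest index is $y_i$. Since $a\geq1$, no term is used twice. Write
\be
\theta^j_i=y_if^j_i,\qquad P=P^0+\sum_{j,i}\theta^j_i ,
\ee
where $f^j_i$ is obtained by deleting $y_i$ from each term. Observe that $\theta^{j'}_i$ does not involve the blocks in $I_j$ when $j'\neq j$.

Write $\xi\in\Gamma_{gn}$ as $(\xi^1,\ldots,\xi^g)$ with $\xi^j\in\mathbb{Z}^n$. We have $\prod_jh(\xi^j)\leq 2^{\eta gn}$, so $\xi^j\in\Gamma_n$ for at least one $j$. Let $J(\xi)$ be the first such $j$. Let $\xi^j\circ y$ be the vector with entries $\xi^j_iy_i$. Setting entries to zero cannot increase the height, so $\xi^{J(\xi)}\circ y\in\Gamma_n$. For $w=(j,\zeta)$ define
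\begin{eqnarray}
P_w&=&P^0+\sum_{i=1}^n\zeta_if^j_i,\\
\beta_w(x,y)&=&\sum_{\xi\in\Gamma_{gn}:\ J(\xi)=j,\ \xi^j\circ y=\zeta}c_\xi\ \ph\Bigl(\sum_{j'\neq j}\xi^{j'}\cdot\theta^{j'}(x,y)\Bigr).
\end{eqnarray}
Item 4 is clear from these formulas. For fixed $y$, each $\xi$ contributes to exactly one $\beta_w$. Together with the observation above and item 1 of Lemma \ref{phase}, this proves item 2.

If $\xi$ contributes to $\beta_w$, then $\xi^j\cdot\theta^j=\sum_i\xi^j_iy_if^j_i=\sum_i\zeta_if^j_i$ at the point $(x,y)$. Hence
$$\sum_w\beta_w\,\ph(P_w)=\ph(P^0)\sum_{\xi\in\Gamma_{gn}}c_\xi\,\ph(\xi\cdot\theta).$$
On the other hand, $\ph(P)=\ph(P^0)\,\ph(\sum_{j,i}\theta^j_i)$. Item 3 is therefore Lemma \ref{phase} applied at the point $\theta(x,y)\in\mathbb{R}^{gn}$.

For item 1, only the statement about types needs an argument. The monomials of $f^j_i$ have type $(a,b-1)$ relative to $I_j$. Consider a monomial of $P^0$ that is mixed relative to $I_j$. It is also mixed relative to $I$, where its type is at most $(a,b)$. Passing from $I$ to $I_j$ leaves the second entry of the type unchanged and can only lower the first. So its new type is less than $(a,b)$, unless it has type $(a,b)$ relative to both $I$ and $I_j$. But all such monomials were placed in the $\theta^j_i$, and so do not occur in $P^0$.
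\end{proof}
\end{lemma}

Remark: the number of pairs $w$ is $g|\Gamma_n|$, whose exponential growth rate does not depend on $g$, while the error $2^{-\delta gn}$ improves with $g$. We can thus buy accuracy by using more blocks. We will need this, since the errors of each round are multiplied by the large factors $\beta_w$ of the earlier rounds.

\subsection{Iteration}
\begin{theorem}
\label{decomp}
For every $d\geq2$ there are integers $k,C\leq d^{\mO(d^4)}$ such that the following holds for all $n$ sufficiently large in terms of $d$. Let $P(x,y)$ have degree at most $d$ and rational coefficients, with $k$ blocks of arbitrary lengths and $n$ inner variables. Then there is an index set $\cL$ with $|\cL|\leq 2^{n/16}$, and for each $\ell\in\cL$ there are a block index $j(\ell)$, a polynomial $A_\ell(x)$, and a function $B_\ell(x,y)$, with the properties below. Only the functions $B_\ell$ are random; they depend on a common seed.
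\begin{itemize}
\item[1.] $B_\ell$ does not depend on $x_{j(\ell)}$, and $|B_\ell|\leq 2^{Cn}$.
\item[2.] For every fixed $(x,y)$, with probability at least $1-2^{-2n}$,
\be
\label{decompeq}
\Bigl|\ph(P(x,y))-\sum_{\ell\in\cL}\ph(A_\ell(x))\,B_\ell(x,y)\Bigr|\leq 2^{-2n}.
\ee
\item[3.] The list of all $\ell$, $j(\ell)$ and $A_\ell$ can be computed in time $\sO(2^{n/16})$, and each $A_\ell$ has polynomial bit length. The seed can be drawn in time $\sO(2^{Cn})$. Given the seed, $B_\ell(x,y)$ can be computed to within $2^{-3n}$ in time $\sO(2^{Cn})$.
\end{itemize}
\begin{proof}
Set
\be
1/\eta=\max\{\lceil1/\eta_0\rceil,(160R)^2\},\quad \delta=\eta^4,\quad G=5/\delta,\quad k=G^{R(R+1)/2},\quad C=2G^R .
\ee
Then $G=d^{\mO(1)}$ and $R\leq d^2$, so $k$ and $C$ obey the stated bound. The seed consists of $R$ samples from Lemma \ref{phase}, the $r$-th with $\nu=G^rn$.

We build a tree of depth $R$. Each node $v$ carries a set of blocks $I_v$ and a polynomial $P_v$. The root carries all $k$ blocks and $P$. At a node $v$ of depth $r-1$, divide $I_v$ into $g=G^r$ parts with equally many blocks. Apply Lemma \ref{round} to $P_v$, using the $r$-th largest mixed type and the $r$-th sample. Each pair $(j,\zeta)$ gives a child $w$ of $v$, which carries the $j$-th part of $I_v$ and the polynomial $P_w$, and comes with the function $\beta_w$. By induction and item 1 of that lemma, its hypothesis holds at every internal node. The tree and its polynomials do not depend on the seed.

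Let $\cL$ be the set of leaves. Since $k=G^1G^2\cdots G^R$, Lemma \ref{count} gives
$$|\cL|=k|\Gamma_n|^R\leq k\,2^{5R\sqrt\eta\,n}\leq k\,2^{n/32}\leq 2^{n/16}.$$
At a leaf $\ell$, the set $I_\ell$ is a single block $j(\ell)$, and no mixed type remains. Write $P_\ell=A_\ell+P'_\ell$, where $A_\ell$ collects the terms without inner variables. Then $P'_\ell$ does not involve $x_{j(\ell)}$. For any node $v$, let $\pi_v$ be the product of the functions $\beta_w$ along the path from the root to $v$. Define
\be
B_\ell=\pi_\ell\ \ph(P'_\ell).
\ee
The block $j(\ell)$ belongs to $I_w$ for every $w$ on the path, so none of the factors of $\pi_\ell$ depends on it. Moreover, by item 2 of Lemma \ref{round},
\be
\label{mass}
\sum_{v\ {\rm of\ depth}\ r}|\pi_v|\leq 2^{(G+\cdots+G^r)n}\leq 2^{2G^rn}\qquad(0\leq r\leq R).
\ee
This proves item 1.

Fix $(x,y)$. The estimate in item 3 of Lemma \ref{round} fails at a given internal node with probability at most $2^{-\delta Gn}=2^{-5n}$. There are at most $R\,2^{n/16}$ internal nodes, so with probability at least $1-2^{-2n}$ it holds at all of them. Suppose that it does, and let
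$$\Phi_r=\sum_{v\ {\rm of\ depth}\ r}\pi_v\,\ph(P_v).$$
Then $\Phi_0=\ph(P)$, and $\Phi_R$ is the sum in Eq.~(\ref{decompeq}). By Eq.~(\ref{mass}) and $\delta G=5$,
$$|\Phi_r-\Phi_{r-1}|\leq 2^{2G^{r-1}n}\,2^{-\delta G^rn}=2^{-3G^{r-1}n}\leq 2^{-3n}.$$
Summing over $r$ gives an error of at most $R\,2^{-3n}\leq 2^{-2n}$, which proves item 2.

For item 3, each $P_\ell$ is obtained from $P$ by $R$ polynomial-time steps. Each $B_\ell$ is a product of $R+1$ factors of absolute value at most $2^{Cn}$, so it suffices to compute these factors to $\mO(n)$ bits. By item 4 of Lemma \ref{round}, this takes time $\sO(2^{G^Rn})$. By Lemma \ref{phase}, drawing the seed takes the same time.
\end{proof}
\end{theorem}

The constants $k$ and $C$ depend neither on the lengths of the blocks nor on the coefficients of $P$. We may therefore choose the lengths afterwards, so as to satisfy Eq.~(\ref{sizes}).

\section{Testing for a Feasible Extension}
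\label{test}
Let $k$ and $C$ be the constants of Theorem \ref{decomp} for $d=D+1$, and put $K=4(C+2)$. Write $u=(x,s)$, where $s\in\{0,1\}^m$ and $x$ is divided into $k$ blocks in any way.

\begin{lemma}
\label{predicate}
Let $\phi_1,\phi_2,\ldots$ be constraints of degree at most $D$, and let $m$ be sufficiently large in terms of $D$. A classical randomized computation of time $\sO(2^{Km})$ produces a $(Km,m/4)$-separated function $\chi$ with the following property. With probability at least $1-2^{-N}$, simultaneously for all $x$, we have $\chi(x)=1$ if and only if $(x,s)$ is feasible for some $s$.
\begin{proof}
Let $Y(x)$ be the number of $s$ for which $(x,s)$ is feasible. We first describe one trial, which estimates $Y(x)$ by a sum of phases.

Let $q$ be a common denominator of all coefficients of the constraints. For $1\leq i\leq3m$ let $\psi_i=\sum_tr_{it}\phi_t$, where the $r_{it}$ are independent and uniform in $\{0,\ldots,q-1\}$. Introduce new Boolean variables $\alpha_1,\ldots,\alpha_{3m}$. Put $y=(s,\alpha)$, $n=4m$, and
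\be
P(x,y)=\sum_{i=1}^{3m}\alpha_i\,\psi_i(x,s).
\ee
This polynomial has degree at most $D+1$. Define
\be
F(x)=2^{-3m}\sum_y\ph(P(x,y))=\sum_s\ \prod_{i=1}^{3m}\frac{1+\ph(\psi_i(x,s))}{2}.
\ee
If $(x,s)$ is feasible, its product equals $1$. Otherwise some $\phi_t(x,s)$ is a multiple of $1/q$ that is not an integer, so $\expec\,\ph(\psi_i(x,s))=0$. The $3m$ factors are then independent, each with mean square modulus $1/2$, so the expected modulus of the product is at most $2^{-3m/2}$. Summing over $s$ gives $\expec|F(x)-Y(x)|\leq 2^{-m/2}$. Thus $|F(x)-Y(x)|\leq1/8$ except with probability at most $8\cdot2^{-m/2}$.

Now apply Theorem \ref{decomp} to $P$, with an independent seed, and set
\be
T_\ell(x)=\sum_yB_\ell(x,y),\qquad F'(x)=2^{-3m}\sum_{\ell\in\cL}\ph(A_\ell(x))\,T_\ell(x).
\ee
For fixed $x$, a union bound over $y$ in Eq.~(\ref{decompeq}) shows that $|F'(x)-F(x)|\leq2^{-n}\leq1/8$, except with probability at most $2^{-n}$.

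The $j$-th message of the trial lists the numbers $T_\ell(x)$ with $j(\ell)=j$, each to within $2^{-2n}$. These numbers do not depend on $x_j$. We compute them with $x_j$ set to zero, so that their approximations do not depend on it either. Since $|T_\ell|\leq2^{(C+1)n}$, the message has $\sO(2^{n/16})=\sO(2^{m/4})$ bits. It is computed in time $\sO(|\cL|\,2^n2^{Cn})\leq\sO(2^{Km})$.

Given $x$ and the $k$ messages, we evaluate each $\ph(A_\ell(x))$ to within $2^{-(C+3)n}$. This gives $F'(x)$ to within $1/8$ in time $\sO(2^{m/4})$. The trial accepts if the real part of the result exceeds $1/2$. For fixed $x$ and large $m$, the result is within $3/8$ of the integer $Y(x)$ with probability at least $9/10$, and in that case the trial accepts exactly when $Y(x)\geq1$.

Let $\chi$ be the majority vote of $10N$ independent trials, with their messages concatenated. All random choices are made once, in advance, so $\chi$ is a fixed $(Km,m/4)$-separated function. By Hoeffding's inequality it is wrong at a given $x$ with probability at most $\exp(-3.2N)\leq2^{-4N}$. It is therefore wrong somewhere with probability at most $2^{-3N}$. Drawing the $r_{it}$ by rejection sampling, with a polynomial cutoff, adds at most $2^{-2N}$ to this probability.
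\end{proof}
\end{lemma}

\section{Proof of Theorems \ref{main} and \ref{tradeoff}}
\label{proofs}
With $k$ and $K$ as in Section \ref{test}, let
\be
\Lambda=2^{k+1}K\leq 2^{D^{\mO(D^4)}},
\ee
and let $0\leq m\leq N/\Lambda$.

We first decide whether a list of constraints has a feasible state. If $m$ is below the constant required by the lemmas above, ordinary Grover search already meets the bounds of Theorem \ref{tradeoff}. Otherwise put $\kappa=Km$, set aside $m$ spins, and divide the other $N-m$ into blocks with $N_j=2^j\kappa$ for $j<k$. The last block takes the remaining spins. Then $N_{<j}=(2^j-2)\kappa$ for all $j\leq k$, and
$$N_k=N-m-(2^k-2)\kappa\geq2^k\kappa,$$
because $N\geq2^{k+1}\kappa$ and $m\leq2\kappa$. So Eq.~(\ref{sizes}) holds. Construct $\chi$ by Lemma \ref{predicate} and apply Lemma \ref{nested} with $\lambda=m/4$. This decides feasibility with error probability at most $2\cdot2^{-N}$, in time
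\be
\sO\bigl(2^{\kappa}+2^{(N-m)/2+m/4}\bigr)=\sO\bigl(2^{N/2-m/4}\bigr).
\ee
The number of qubits is $\sO(2^{(2^k-1)\kappa})\leq\sO(2^{\Lambda m})$.

It remains to reduce optimization to feasibility. We use a standard scaling argument; compare Ref.~\onlinecite{nlz}. One feasibility test detects the case that no state is feasible, so assume that some state is. Write the energy as $f(u)=\sum_Sw_S\prod_{i\in S}u_i$, with $\mu=\mO(N^D)$ terms and integers $|w_S|<2^L$. For $0\leq t\leq L$ let
$$f_t(u)=\sum_S\lfloor w_S/2^t\rfloor\prod_{i\in S}u_i,$$
and let $E^{(t)}$ be the minimum of $f_t$ over feasible states. The coefficients of $f_L$ are $0$ or $-1$, and those of $f_t-2f_{t+1}$ are $0$ or $1$. Hence
\be
-\mu\leq E^{(L)}\leq0,\qquad 2E^{(t+1)}\leq E^{(t)}\leq2E^{(t+1)}+\mu .
\ee
We determine $E^{(L)},E^{(L-1)},\ldots,E^{(0)}$ in turn. At each stage there are $\mu+1$ candidate integers $E$. We test each one by adding the equation $f_t(u)=E$ to the constraints, and keep the smallest that is feasible. Finally we impose $f(u)=E^{(0)}$ and fix the bits of $u$ one at a time, using $N$ more tests with added equations $u_i=0$ or $u_i=1$.

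In all there are polynomially many tests, each on an input of polynomial length and degree at most $D$. Repeating each test polynomially many times and taking the majority brings the total error probability below $2^{-N}$. This proves Theorem \ref{tradeoff}.

Theorem \ref{main} is the case of no constraints and $m=\lfloor N/\Lambda\rfloor$, with $c_D=1/(4\Lambda)$.

\section{Discussion}
\label{discuss}
Given quantum random access memory, bounded degree alone is enough to beat Grover search by an exponential factor. The proof never refers to the spectrum of $H_Z$. In particular, there is no longer a class of instances on which one must settle for an approximate solution, as in the hybrid algorithm of Ref.~\onlinecite{hastings}.

We do not claim a super-quadratic speedup over classical computation. If each Grover search in Algorithm \ref{alg} is replaced by a loop, the factor $2^{N_j/2}$ in Eq.~(\ref{recur}) becomes $2^{N_j}$, and the result is a classical randomized algorithm with time $\sO(2^{N-3m/4})$. The role of Theorem \ref{decomp} is to give a classical saving that survives inside quantum search.

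Two questions remain open. The first is whether the random access gate can be avoided. Our tables depend on blocks that are in superposition, so they must be stored in qubits. A worst-case speedup at every degree with polynomially many qubits, the resource used by the short path algorithm, seems to need another idea. The second concerns the size of $c_D$. One exponential is lost in the rounds of Theorem \ref{decomp} and another in the doubling of the block lengths. We do not know whether $c_D$ can be made inverse polynomial in $D$, or even independent of $D$.

\end{document}
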